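# Exact Optimistic Sample Sizes and Width-Independent Recovery Guarantees for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Zhang and Bai bounded the optimistic sample size of a target in a deep neural network (DNN) by the parameter count of any narrower DNN that expresses it. We determine for which real-analytic activations this bound is exact. Equality holds for all depths, all widths and almost every target if and only if the activation is not of the form $P(t)+Ae^{\omega t}$ with $P$ a polynomial. The same condition characterizes the activations for which every DNN has linearly independent parameter derivatives almost everywhere. We then pass from linearized recovery to recovery by the network itself. One sample more than the optimistic sample size suffices for global recovery by minimizing the model rank. For activations including tanh, GELU, SiLU and softplus, gradient flow recovers almost every target from an open set of initializations, with a sample size that does not depend on the widths of the trained network.

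**Keywords:** deep learning theory, optimistic sample size, model rank, local recovery, overparameterization.

## 1 Introduction

How many samples does a large network need to recover a function that a small network can express? Zhang et al. (2024) studied this question through *local linear recovery* (LLR), in which the model is replaced by its linearization at a parameter representing the target $f^*$. The least number of samples that then determines $f^*$ is its *optimistic sample size*. For a target expressible by a narrower DNN with $M_{\rm narr}$ parameters, their main theorem gives

$$O_{\rm wide}(f^*)\le O_{\rm narr}(f^*)\le M_{\rm narr}.\tag{1}$$

They showed that the bound is attained for two-layer tanh networks. They left open the exact value for deeper networks, and whether DNNs have recovery guarantees stronger than LLR at overparameterization.

Both questions have partial answers. The full-rank theorem of Grohs and Trödler (2026), together with known identifiability results, settles the first for tanh. Zhang, Zhang and Luo (2023) answer the second for two-layer networks, with sample sizes that grow with the width of the trained network.

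This paper makes three contributions.

(i) We classify the analytic activations for which (1) is an equality for all architectures and almost every target (Theorem 2). The only exceptions are a polynomial plus a multiple of one real exponential. Every non-polynomial analytic activation of polynomial growth is therefore covered, including GELU, SiLU, softplus, erf, sine, arctan and rational activations.

(ii) For every analytic model and every target it expresses, we show that $O(f^*)+1$ generic samples make $f^*$ the unique interpolant of least model rank (Theorem 1). The extra sample cannot be omitted in general.

(iii) We prove a local recovery guarantee for gradient flow on DNNs of any depth, with a sample size that depends only on the narrow network (Theorem 3). We also show that $M_{\rm narr}$ generic samples do not suffice for such a guarantee.

## 2 Related works

For one hidden layer of sigmoid units, Fukumizu (1996) characterized the parameters at which the parameter derivatives are linearly independent. Fefferman (1994) and Vlačić and Bölcskei (2021) proved identifiability of deep tanh networks by studying complex singularities.

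The closest work to ours is Grohs and Trödler (2026), who use the poles of tanh to prove full rank at every regular parameter of a deep tanh network. For tanh, their explicit description of the exceptional set is more precise than our almost-everywhere statement. For activations such as softplus, the Gaussian, GELU and SiLU, they leave full rank as a hypothesis to be verified. We verify it almost everywhere, and our method also applies to entire activations.

Other results concern generic or special activations. L. Zhang (2024) proves independence of deep neurons for generic analytic activations. Shahverdi et al. (2025) and Kohn et al. (2026) treat generic polynomials of large degree. Such results do not decide the question for a prescribed activation. Usevich et al. (2025) treat monomial activations, and Grillo and Montúfar (2026) treat ReLU. Like Usevich et al., we induct on layers and certify the rank at a degenerate configuration. Our degeneration adapts a classical device from the geometry of curves: rescaling about a point turns a finite-dimensional space of analytic functions into a span of monomials.

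On the recovery side, Grohs and Trödler prove local convergence at full-rank parameters from $2M+1$ samples, where $M$ counts all trained parameters. Their result is thus not in the overparameterized regime. Our Theorem 1 refines the dimension count of Sontag (2002) and Amir et al. (2023), replacing parameter dimension by model rank.

Our notion of local recovery is the separation property of Zhang, Zhang and Luo (2023). The use of a definite second-order term to control redundant units goes back to Chen (1995) for mixtures and to Fukumizu and Amari (2000) for split neurons. We apply that idea to nearly constant neurons in all layers at once.

## 3 Theory of recovery for analytic models

### 3.1 Assumptions and definitions

**Assumption.** A model $f_\theta(x)$ is a real-analytic map $\mathbb R^d\times\mathbb R^M\to\mathbb R$. The target $f^*$ is expressible by the model. The data are $S=\{(x_i,f^*(x_i))\}_{i=1}^n$, and the risk is $R_S(\theta)=\frac1n\sum_i(f_\theta(x_i)-f^*(x_i))^2$.

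A parameter *fits* $S$ if its risk is zero. For $X=(x_1,\dots,x_n)$ we write $F_X(\theta)=(f_\theta(x_i))_{i=1}^n$. For a second model $g_\xi$, the corresponding map is $G_X$. "Almost every" (a.e.) refers to Lebesgue measure. "Independent" means linearly independent over $\mathbb R$.

**Definition 1 (model rank and optimistic sample size).** The *tangent functions* at $\theta$ are $\partial_{\theta_1}f_\theta,\dots,\partial_{\theta_M}f_\theta$. The dimension of their span is the *model rank* $\operatorname{rank}_f(\theta)$. The *target set* is $\mathcal M_{f^*}=\{\theta:f_\theta=f^*\}$. The *optimistic sample size* $O_f(f^*)$ is the least size of a dataset $S$ such that, for some $\theta\in\mathcal M_{f^*}$, the only function $f^*+a\cdot\nabla_\theta f_\theta$ interpolating $S$ is $f^*$.

Theorem 1 of Zhang et al. (2024) states that

$$O_f(f^*)=\min_{\theta\in\mathcal M_{f^*}}\operatorname{rank}_f(\theta).\tag{2}$$

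**Definition 2 (local recovery guarantee).** The target has a *local recovery guarantee* from $S$ at $\theta^*\in\mathcal M_{f^*}$ if, in some neighborhood of $\theta^*$, every parameter that fits $S$ belongs to $\mathcal M_{f^*}$.

**Lemma 1 (genericity).**

(a) If finite lists of functions converge pointwise to an independent list, they are eventually independent.

(b) Let $r$ functions be jointly analytic in $(x,\theta)$. If they are independent for one $\theta$, they are independent for a.e. $\theta$. At each such $\theta$, their matrix of values at $n$ points has rank $\min(n,r)$ for a.e. $X$.

(c) If a model has rank at least $n$ somewhere, then for a.e. $X\in\mathbb R^{d\times n}$, preimages of null sets under $F_X$ are null.

*Proof.* Functions $\phi_1,\dots,\phi_r$ are independent exactly when $\det(\phi_j(x_i))\ne0$ for some $r$ points. This gives (a). It also gives (b), because a nonzero analytic function has a null zero set. In (c), for a.e. $X$ some $n\times n$ minor of $dF_X$ is a nonzero analytic function of $\theta$. Hence $F_X$ is a submersion outside a null set. A submersion is locally a coordinate projection, so Fubini's theorem applies. ∎

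### 3.2 Lower bounding the optimistic sample size

The minimum in (2) ranges over all representations of the target. For almost every target we can bound it without classifying those representations.

**Lemma 2 (lower bound in any model).** Let $f$ and $g$ be models, and suppose that $f$ has rank $r$ somewhere. For a.e. $\theta$, every $\xi$ with $g_\xi=f_\theta$ satisfies $\operatorname{rank}_g(\xi)\ge r$.

*Proof.* Choose $r$ inputs $X$ as in Lemma 1(c). By Sard's theorem, the critical values of $G_X$ form a null subset of $\mathbb R^r$. Thus $F_X(\theta)$ is a regular value of $G_X$ for a.e. $\theta$. For such $\theta$, the equality $g_\xi=f_\theta$ implies $\operatorname{rank}_g(\xi)\ge\operatorname{rank}dG_X(\xi)=r$. ∎

### 3.3 Global recovery guarantee

**Theorem 1 (global recovery from one extra sample).** Let $g$ be a model expressing $f^*$. For a.e. $X\in\mathbb R^{d\times n}$, every $\xi$ that fits $S$ and has $g_\xi\ne f^*$ satisfies $\operatorname{rank}_g(\xi)\ge n$.

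Consequently, if $n\ge O_g(f^*)+1$, every parameter of least model rank among those fitting $S$ represents $f^*$.

*Proof.* Put $D_\xi=g_\xi-f^*$. For a tuple $a=(a_1,\dots,a_n)$ of multi-indices, define

$$\Psi_a(X,\xi)=\big(\partial_x^{a_i}D_\xi(x_i)\big)_{i=1}^n$$

on the open set where $\nabla_x\partial_x^{a_i}D_\xi(x_i)\neq0$ for all $i$. On this set $\partial_X\Psi_a$ is onto $\mathbb R^n$, so $Z_a=\Psi_a^{-1}(0)$ is a manifold.

By Sard's theorem, a.e. $X$ is a regular value of all the countably many projections $Z_a\to\mathbb R^{d\times n}$. At a point of $Z_a$ above such an $X$, every $X$-direction extends to a vector in $\ker d\Psi_a$. The range of $\partial_\xi\Psi_a$ therefore contains that of $\partial_X\Psi_a$, and $\partial_\xi\Psi_a$ has rank $n$.

Now let $\xi$ fit $S$, with $D_\xi\not\equiv0$. By analyticity, $D_\xi$ vanishes at $x_i$ to a finite order $o_i\ge1$. Hence $(X,\xi)\in Z_a$ for some $a$ with $|a_i|=o_i-1$. The columns of $\partial_\xi\Psi_a$ are the images of the tangent functions under one linear map, so $\operatorname{rank}_g(\xi)\ge n$. The last assertion follows from (2). ∎

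## 4 Exact optimistic sample sizes for DNNs

### 4.1 DNNs and admissible activations

Fix a real-analytic $\sigma:\mathbb R\to\mathbb R$. The DNN with positive widths $(k_0,\dots,k_L)$, where $k_0=d$ and $k_L=1$, is

$$h^0=x,\qquad h^l=\sigma(W^lh^{l-1}+b^l)\quad(1\le l<L),\qquad f_\theta=W^Lh^{L-1}+b^L.$$

It has $M_{\rm narr}=\sum_{l=1}^Lk_l(k_{l-1}+1)$ parameters. A DNN is *wider* if it has the same depth, input dimension and activation, and hidden widths $m_l\ge k_l$ with at least one strict inequality. For every wider DNN and every $f^*=f_\theta$, inequality (1) is Theorem 4 of Zhang et al. (2024).

**Definition 3 (admissible activations).** We call $\sigma$ *admissible* if it is not of the form $P(t)+Ae^{\omega t}$ with $P\in\mathbb R[t]$ and $A,\omega\in\mathbb R$. An admissible $\sigma$ is *strongly admissible* if, in addition:

(S1) $p\sigma'+\alpha\sigma\in\mathbb R[t]$, with $p\in\mathbb R[t]$ and $\alpha\in\mathbb R$, implies $p=0$ and $\alpha=0$;

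(S2) $1,\sigma,\sigma^2$ are linearly independent over $\mathbb R[t]$.

**Lemma 3 (differential relations).** Let $\sigma$ be admissible.

(a) The implication in (S1) holds whenever $\deg p\le1$.

(b) If $\sigma'$ extends to a non-rational meromorphic function on $\mathbb C$, then $\sigma$ is strongly admissible.

*Proof.* Suppose that $p\sigma'+\alpha\sigma=q\in\mathbb R[t]$ with $(p,\alpha)\ne0$.

(a) If $p$ is constant, solving the equation gives $\sigma=P+Ae^{\omega t}$. If $p=u(t-t_0)$ with $u\neq0$, expand $\sigma=\sum_jc_j(t-t_0)^j$. Then $(uj+\alpha)c_j=0$ for large $j$, so $\sigma$ is a polynomial. Both conclusions contradict admissibility.

(b) By (a), $\deg p\ge2$. The function $\psi=\sigma'$ satisfies $p\psi'+(p'+\alpha)\psi=q'$, so its poles are among the roots of $p$. For some $c,m$ and all large complex $t$, we have $|\psi'|\le c(|\psi|/|t|+|t|^m)$. Grönwall's inequality along rays gives polynomial growth. Thus $\psi$ is rational, a contradiction. This proves (S1).

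If (S2) failed, $\sigma$ and hence $\sigma'$ would be algebraic. An algebraic function that is meromorphic on $\mathbb C$ is rational. ∎

In particular tanh, the logistic sigmoid, softplus, SiLU, GELU, erf, sine and the Gaussian are strongly admissible. The functions $\arctan t$, $t/\sqrt{1+t^2}$ and $1/(1+t^2)$ are admissible but violate (S1). The next lemma handles such activations.

**Lemma 4 (an independent power).** Let $\sigma$ be admissible, and put

$$\mathcal P=\{p\in\mathbb R[t]:p\sigma'\in\operatorname{span}(1,\sigma)\}.$$

If $\mathcal P\ne\{0\}$, then $\mathcal P=\mathbb Rp$ for one polynomial $p$, and there is an integer $\nu$ such that

$$2\le\nu\le\deg p,\qquad \sigma^\nu\notin\operatorname{span}(1,\sigma)+\mathbb R[t]\sigma'.$$

*Proof.* By Lemma 3(a), nonzero elements of $\mathcal P$ have degree at least 2. Clearly $\dim\mathcal P\le2$. If equality held, $p_0=1/\sigma'$ and $p_1=\sigma/\sigma'$ would be polynomials with

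$$p_0p_1'-p_0'p_1=p_0.$$

Subtracting a multiple of $p_0$ from $p_1$ preserves this identity and lets us assume that their degrees differ. The left side then has degree $\deg p_0+\deg p_1-1>\deg p_0$, which is impossible.

So $\mathcal P=\mathbb Rp$, with $p\sigma'=\alpha\sigma+c$ and hence $p\sigma''=(\alpha-p')\sigma'$. Suppose that $\nu=2$ fails, say $\sigma^2=c_2+\alpha_2\sigma+q\sigma'$. Differentiating and dividing by $\sigma'$ gives

$$2\sigma=\alpha_2+q'+q(\alpha-p')/p.$$

Thus $\sigma$ is rational. It is not a polynomial and has no real pole, so it has two conjugate poles of some order $\mu\ge1$. Since $3\mu>\mu+1$, the function $\sigma^3$ lies outside $\operatorname{span}(1,\sigma)+\mathbb R[t]\sigma'$.

It remains to show that $\deg p\ge3$ in this case. If $\alpha=0$, then $p=c/\sigma'$ vanishes to order at least 2 at both poles. If $\alpha\ne0$, then $\alpha/p$ is the logarithmic derivative of $\alpha\sigma+c$, and has residue $-\mu$ at both poles. Its residues sum to zero because $\deg p\geq 2$, so $p$ has a third root. ∎

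### 4.2 Theoretical preparation

The following lemma is our main tool. It reduces relations involving a neuron of any depth to relations in one variable with polynomial coefficients.

**Lemma 5 (magnification).** Let $U,V_1,\dots,V_r$ be finite-dimensional spaces of analytic functions on $\mathbb R^d$, and suppose that some nonzero element of $U$ has a zero. Let $\phi_1,\dots,\phi_r$ be analytic on $\mathbb R$. For each $i$, choose a space $\Pi_i$ in one of three ways:

- $\Pi_i=\mathbb R[t]$, which is always allowed;
- $\Pi_i=\mathbb R+\mathbb Rt$, allowed if $V_i=U$;
- $\Pi_i=\mathbb R$, allowed if $V_i$ is the space of constants.

Suppose that $\sum_ip_i\phi_i=0$ with $p_i\in\Pi_i$ forces all $p_i=0$. Then, for a.e. $y\in U$, the relation $\sum_iv_i\,\phi_i(y)=0$ with $v_i\in V_i$ forces all $v_i=0$.

*Proof.* Let $x_0$ be a zero of a nonzero element of $U$. Choose finitely many points at which evaluation is injective on $V=U+\sum_iV_i$. Let $\gamma:\mathbb R\to\mathbb R^d$ be a polynomial curve through these points with $\gamma(0)=x_0$. For nonzero $v\in V$, the function $v\circ\gamma$ is analytic and nonzero, so it has a finite order of vanishing at $0$.

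By Gaussian elimination, $V_i$ has a basis $(v_{ij})_{j\in J_i}$, indexed by distinct orders, with

$$v_{ij}(\gamma(\tau))=\tau^j+O(\tau^{j+1}).$$

Let $e$ be the largest order occurring in $U$. The choice of $x_0$ gives $e\ge1$. Take $u\in U$ with $u(\gamma(\tau))=\tau^e+O(\tau^{e+1})$, and put $y_\varepsilon=\varepsilon^{-e}u$. For every $\tau$,

$$\varepsilon^{-j}\big(v_{ij}\,\phi_i(y_\varepsilon)\big)(\gamma(\varepsilon\tau))\longrightarrow\tau^j\phi_i(\tau^e)\qquad(\varepsilon\to0).$$

We claim that the limits are independent. A relation among them reads $\sum_iq_i(\tau)\phi_i(\tau^e)=0$, where $q_i$ is a polynomial with exponents in $J_i$. Write

$$q_i(\tau)=\sum_{s=0}^{e-1}\tau^sp_{is}(\tau^e).$$

If $V_i=U$, then $\deg q_i\le e$. If $V_i$ consists of constants, then $q_i$ is constant. In every case $p_{is}\in\Pi_i$. Sorting the Taylor coefficients of the relation by their exponents modulo $e$ gives $\sum_ip_{is}\phi_i=0$ for each $s$. Hence all $p_{is}$ vanish, which proves the claim.

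By Lemma 1(a), the functions $v_{ij}\phi_i(y_\varepsilon)$ are independent for small $\varepsilon$. Lemma 1(b) extends this to a.e. $y\in U$. ∎

**Corollary 1 (adding a neuron).** Let $\sigma$ be admissible, let $U$ be as in Lemma 5, and let $V$ be a finite-dimensional space of analytic functions. For a.e. $y\in U$,

$$\alpha\sigma(y)+u\sigma'(y)\in V,\quad \alpha\in\mathbb R,\ u\in U\quad\Longrightarrow\quad\alpha=0,\ u=0.$$

If $\sigma$ is strongly admissible, the same holds with $u\in V$ in place of $u\in U$.

*Proof.* Apply Lemma 5 to $(\sigma,\sigma',1)$. For the first statement use the spaces $(\mathbb R,U,V)$ and Lemma 3(a). For the second use $(\mathbb R,V,V)$ and (S1). ∎

**Proposition 1 (independence of tangent functions).** If $\sigma$ is admissible, the tangent functions of every DNN are independent for a.e. $\theta$.

*Proof.* When $\mathcal P\ne\{0\}$, take $p$ and $\nu$ from Lemma 4. We then prove the stronger statement that the tangent functions together with $f_\theta^{\,\nu}$ are independent. When $\mathcal P=\{0\}$, put $p=0$ and omit all $\nu$-th powers below. By Lemma 1(b), it suffices to find one parameter for each architecture.

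We use induction on $L$. For $L=1$, the functions $1,x_1,\dots,x_d,(w\cdot x+b)^\nu$ are independent whenever $w\ne0$.

Let $L\ge2$. Choose a network with widths $(k_0,\dots,k_{L-2},1)$ that satisfies the induction statement and has nonconstant output $y$. Freeze its first $L-2$ layers. Let $T$ be the span of its tangent functions, so that $y^\nu\notin T$. The derivatives with respect to its last layer form the list

$$\mathcal H=(1,h^{L-2}_1,\dots,h^{L-2}_{k_{L-2}}).$$

This list is a basis of the space $U$ of possible preactivations in layer $L-1$.

For $s\ne0$, change the last layer so that the output becomes $y_1=sy+b$. This leaves $\mathcal H$ unchanged and multiplies the other tangent functions by $s$. The new list $\Lambda$ of tangent functions is therefore again a basis of $T$.

*Step 1: the first neuron of the new layer.* We show that, for a.e. $(s,b)$, the list

$$1,\quad\sigma(y_1),\quad\sigma(y_1)^\nu,\quad\sigma'(y_1)\Lambda\tag{3}$$

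is independent. Put $\Phi=\operatorname{span}(1,\sigma,\sigma^\nu)$. These generators are independent because $\sigma$ is nonconstant. By the definition of $\mathcal P$ and Lemma 4,

$$\Phi\cap\mathbb R[t]\sigma'=\mathbb R\,p\sigma'.$$

Let $\phi_1,\dots,\phi_r$ be a basis of a complement of this intersection in $\Phi$. Any relation in (3) can be written as

$$\sum_ic_i\phi_i(y_1)+\big(c_0\,p(y_1)+v\big)\sigma'(y_1)=0,\qquad v\in T.$$

Apply Lemma 5 with $\operatorname{span}(1,y)$ as the space of preactivations. It contains the nonzero function $y-y(0)$, which has a zero. Give the $\phi_i$ constant coefficients, and give $\sigma'$ coefficients in $T+\operatorname{span}(y^j:0\le j\le\deg p)$. The hypothesis of the lemma holds by the choice of the $\phi_i$. For a.e. $(s,b)$, every relation therefore has $c_1=\dots=c_r=0$ and $c_0p(y_1)=-v$.

If $p=0$, we are done. Otherwise, regard $p(sy+b)$ modulo $T$ as a polynomial in $(s,b)$. Its coefficient at $s^\nu b^{\deg p-\nu}$ is a nonzero multiple of $y^\nu$, which is not in $T$. So $p(y_1)\notin T$ for a.e. $(s,b)$. This forces $c_0=0$ and $v=0$. Fix such a $y_1$.

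*Step 2: the remaining neurons.* Choose $y_2,\dots,y_{k_{L-1}}\in U$ successively by Corollary 1, taking for $V$ the span of all functions listed so far. The list (3) stays independent when we append

$$\sigma(y_j),\quad\sigma'(y_j)\mathcal H\qquad(2\le j\le k_{L-1}).\tag{4}$$

*Step 3: the output weights.* Consider the depth-$L$ network

$$f=\sigma(y_1)+\varepsilon\sum_{j\ge2}\sigma(y_j).$$

List its tangent functions and $f^\nu$. Divide by $\varepsilon$ the derivatives with respect to the incoming weights and biases of neurons $j\ge2$ in layer $L-1$. By the chain rule, the resulting list converges pointwise to the union of (3) and (4) as $\varepsilon\to0$. By Lemma 1(a), it is independent for small $\varepsilon\ne0$. ∎

### 4.3 Optimistic sample size estimates

**Theorem 2 (exact optimistic sample sizes for DNNs).** For a real-analytic $\sigma:\mathbb R\to\mathbb R$, the following are equivalent.

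(i) $\sigma$ is not of the form $P(t)+Ae^{\omega t}$.

(ii) For every choice of depth and widths, $\operatorname{rank}_f(\theta)=M_{\rm narr}$ for a.e. $\theta$.

(iii) For every choice of depth and widths, for a.e. $\theta$, and for every wider DNN,

$$O_{\rm wide}(f_\theta)=O_{\rm narr}(f_\theta)=M_{\rm narr}=\sum_{l=1}^Lk_l(k_{l-1}+1).$$

Under these conditions no other analytic model does better. That is, for each model $g$ and a.e. $\theta$, either $g$ does not express $f_\theta$ or $O_g(f_\theta)\ge M_{\rm narr}$.

*Proof.* Proposition 1 gives (i)⇒(ii). Given (ii), Lemma 2 and (2) prove the final assertion. Applying it to the narrow DNN and to the countably many wider DNNs, and using (1), gives (iii). By (2), (iii) implies (ii).

Finally, suppose that $\sigma=P+Ae^{\omega t}$. Then $Q=\sigma'-\omega\sigma$ is a polynomial. Take $L\ge2$, and let $y_j$, $b_j$ and $a_j$ be the preactivation, bias and output weight of neuron $j$ in the last hidden layer. Then

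$$\partial_{b_j}f-\omega a_j\,\partial_{a_j}f=a_jQ(y_j).$$

The right sides are polynomials of bounded degree in $h^{L-2}$. They lie in a space whose dimension is bounded independently of $k_{L-1}$. When $k_{L-1}$ exceeds that bound, the tangent functions are dependent at every parameter, so (ii) fails. ∎

**Remark 1 (exceptional targets exist).** One cannot replace "a.e. $\theta$" by the requirement that no narrower DNN expresses the target. For GELU and $d=1$, the target $x=\sigma(x)-\sigma(-x)$ needs two hidden neurons, so $M_{\rm narr}=7$. At this representation all tangent functions lie in $\operatorname{span}(1,x,\sigma,\sigma',x\sigma')$. The optimistic sample size is therefore at most 5.

**Remark 2 (networks without biases).** If $\sigma$ is strongly admissible and $\sigma(0)=0$, then (ii) and (iii) also hold without biases, with $M_{\rm narr}=\sum_lk_lk_{l-1}$. In the proof of Proposition 1, delete the constant function from all lists. All preactivations now vanish at $x=0$. Step 1 follows from the second part of Corollary 1 with $U=\mathbb Ry$ and $V=T$, and Steps 2 and 3 are unchanged. Lemma 2 gives the lower bound, and padding with zero weights gives the upper bound. Thus the bounds in Table 1 of Zhang et al. (2024) are almost everywhere exact for these activations.

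**Remark 3 (Theorem 1 is sharp).** Take $f_\theta(x)=a\sin(wx+b)+c$ and $n=4$. For a.e. $(\theta^*,X)$, we have $O_f(f_{\theta^*})=4$, and $F_X$ is a local diffeomorphism at $\theta^*$. Simultaneous Diophantine approximation gives $w_j\to\infty$ with $w_jx_i\to0$ modulo $2\pi$ for all $i$. The maps obtained from $F_X$ by replacing $w$ with $w+w_j$ converge to $F_X$ locally in $C^1$. For large $j$ they attain the value $F_X(\theta^*)$ near $\theta^*$. This yields interpolants of rank at most 4 and arbitrarily large frequency, which differ from the target.

## 5 Local recovery guarantee for DNNs of arbitrary width

LLR ignores the higher-order effects of redundant neurons, and the number of these neurons grows with the width. We control them by placing them near constant neurons. To first order they then act as linear skip connections. To second order they contribute a sum of squares, whose terms cannot cancel one another.

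### 5.1 Theoretical preparation

For the narrow DNN, put $\delta^l_j=\partial f_\theta/\partial b^l_j$. Its tangent functions are $\delta^l_j$ and $\delta^l_jh_i^{l-1}$. Let $\mathcal H_l$ be the longer list

$$1,\qquad h^r_i\quad(0\le r\le l-1),\qquad h^r_ih^r_{i'}\quad(0\le r\le l-2,\ i\le i').$$

**Proposition 2 (independence with skip and quadratic terms).** If $\sigma$ is strongly admissible, then for a.e. $\theta$ the functions

$$\delta^l_j\phi\qquad(1\le l\le L,\quad1\le j\le k_l,\quad\phi\in\mathcal H_l)\tag{5}$$

are independent.

*Proof.* Let $\mathcal Q_r$ be the list consisting of $1$ and all $h_i^s$ and $h_i^sh_{i'}^s$ with $s\le r$ and $i\le i'$. We first show that $\mathcal Q_r$ is independent for a.e. parameter. For $r=0$ it consists of distinct monomials.

Now add neurons one at a time, layer by layer. Let $V$ be the span of the functions already listed. A new neuron $\sigma(y)$ contributes itself, its square, and its products with the earlier neurons of its layer. A relation in the enlarged list has the form

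$$v_0+v_1\sigma(y)+v_2\sigma(y)^2=0,\qquad v_0,v_1,v_2\in V.$$

By (S2) and Lemma 5, for a.e. choice of incoming weights and bias this forces $v_0=v_1=v_2=0$. All coefficients of the relation then vanish. Lemma 1(b) gives the claim about $\mathcal Q_r$.

We prove the proposition by induction on $L$. For $L=1$, the list (5) is $1,x_1,\dots,x_d$. For $L\ge2$, choose a network with widths $(k_0,\dots,k_{L-2},1)$ and nonconstant output $y$, such that both $\mathcal Q_{L-2}$ and its own list (5), denoted $\Gamma$, are independent.

Use the second part of Corollary 1 repeatedly, with $V$ spanned by $\Gamma$, $\mathcal Q_{L-2}$ and the functions already chosen. It provides first $y_1=sy+b$ with $s\ne0$, and then preactivations $y_2,\dots,y_{k_{L-1}}$ in layer $L-1$, such that

$$\mathcal Q_{L-2},\qquad\sigma(y_1),\ \ \sigma'(y_1)\Gamma,\qquad\sigma(y_j),\ \ \sigma'(y_j)\mathcal H_{L-1}\quad(j\ge2)\tag{6}$$

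is independent.

Consider $f=\sigma(y_1)+\varepsilon\sum_{j\ge2}\sigma(y_j)$. Here $\mathcal H_L$ consists of $\mathcal Q_{L-2}$ and the $\sigma(y_j)$. Moreover, $\delta^L_1=1$, $\delta_1^{L-1}=\sigma'(y_1)$, and $\delta_j^{L-1}=\varepsilon\sigma'(y_j)$ for $j\ge2$. For $l\le L-2$, the function $\delta^l_j$ tends to $s\,\sigma'(y_1)\,\partial y/\partial b^l_j$ as $\varepsilon\to0$. After rescaling its members by nonzero constants, the list (5) thus converges to (6). Lemma 1 completes the proof. ∎

### 5.2 Sample sizes for local recovery

Fix narrow widths $(k_0,\dots,k_L)$ with $L\ge2$, and define

$$N=\sum_{l=1}^Lk_l\Big(1+\sum_{r=0}^{l-1}k_r\Big)+\sum_{r=0}^{L-2}\binom{k_r+1}{2}.$$

For two layers, $N=M_{\rm narr}+d(d+3)/2$. If $k_0=\dots=k_{L-1}$, then $N\le LM_{\rm narr}$.

**Theorem 3 (width-independent local recovery).** Let $f^*=f_{\theta^*}$ be a function of the narrow DNN.

(a) Let $\sigma$ be strongly admissible and $n\ge N$. For a.e. $\theta^*$ and a.e. $X\in\mathbb R^{d\times n}$, every wider DNN has a parameter $\xi^*\in\mathcal M_{f^*}$ at which $f^*$ has a local recovery guarantee. From every initialization sufficiently close to $\xi^*$, the gradient flow $\dot\xi=-\nabla R_S(\xi)$ converges to a point of $\mathcal M_{f^*}$.

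(b) Let $\sigma$ be admissible and $n\le M_{\rm narr}$. For a.e. $X$ and a.e. $\theta^*$, the target has no local recovery guarantee at any parameter of any wider DNN.

*Proof of (a).* All norms are Euclidean, or Frobenius for matrices. We identify a function with its vector of values on $X$.

*Step 1: a linear test on the samples.* Consider the $N$ functions

$$\delta_j^l,\quad\delta_j^lh_i^r\quad(0\le r<l\le L),\qquad\qquad\delta_1^{l+1}h_i^{l-1}h_{i'}^{l-1}\quad(1\le l<L,\ i\le i').$$

They form a sublist of (5). By Proposition 2 and Lemma 1(b), their value vectors are independent for a.e. $\theta^*$ and a.e. $X$. Fix such a pair, which does not depend on the wider DNN. For $\theta$ near $\theta^*$, we can choose $\lambda_\theta\in\mathbb R^n$ continuously so that

$$\lambda_\theta\cdot\delta_j^l=\lambda_\theta\cdot(\delta_j^lh_i^r)=0,\qquad\lambda_\theta\cdot(\delta_1^{l+1}h_i^{l-1}h_{i'}^{l-1})=\mathbf 1_{i=i'},\tag{7}$$

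where all functions are taken at $\theta$.

In particular, $dF_X(\theta^*)$ is injective, and $\lambda_\theta$ annihilates the range of $dF_X(\theta)$. Taylor expansion about $\theta$ gives, for $\theta$ near $\theta^*$,

$$\lambda_\theta\cdot\big(F_X(\theta^*)-F_X(\theta)\big)\le c_0|\theta-\theta^*|^2\le c_1\big|F_X(\theta^*)-F_X(\theta)\big|^2.\tag{8}$$

*Step 2: coordinates on the wider DNN.* Divide hidden layer $l$ into $k_l$ main neurons and $m_l-k_l$ extra neurons. Write the wider network $g$ as

$$\begin{aligned}z^l&=W^l\hat h^{l-1}+b^l+B^l\eta^{l-1},\qquad \hat h^l=\sigma(z^l),\\ \eta^l&=\sigma(\beta^l+E^l\hat h^{l-1}+C^l\eta^{l-1})-\sigma(\beta^l),\end{aligned}$$

where $\hat h^0=x$, the vector $\eta^0$ is empty, and $g=z^L$. The actual biases are $b^l-B^l\sigma(\beta^{l-1})$ and $\beta^l-C^l\sigma(\beta^{l-1})$. These formulas can be inverted layer by layer. Hence $(\theta,E,B,C,\beta)$, with $\theta=(W,b)$, is an analytic coordinate system on the whole parameter space.

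Put $\Delta=g-f_\theta\in\mathbb R^n$. It vanishes when $E=0$, and also when $B=0$. On bounded sets it follows that

$$|\Delta|\le c_2|B||E|.\tag{9}$$

Expand

$$\Delta=\Delta_1(E)+\Delta_2(E)+O(|E|^3),$$

where $\Delta_1$ is linear and $\Delta_2$ is quadratic in $E$. Their coefficients are analytic in $(\theta,B,C,\beta)$. The chain rule gives

$$\Delta_1=\sum_{l=1}^{L-1}(\delta^{l+1})^{\mathsf T}B^{l+1}\dot\eta^l,\qquad\dot\eta^l=\operatorname{diag}(\sigma'(\beta^l))\,(E^lh^{l-1}+C^l\dot\eta^{l-1}).$$

Each entry of $\dot\eta^l$ is a linear combination of entries of $h^0,\dots,h^{l-1}$, with coefficients independent of $x$. By (7),

$$\lambda_\theta\cdot\Delta_1=0\quad\text{for all }B,C,\beta\text{ and all }\theta\text{ near }\theta^*.\tag{10}$$

*Step 3: the point of recovery.* Choose $t_0$ with $\sigma''(t_0)\ne0$. For $0<\varepsilon\le1$, define $\xi_\varepsilon$ as follows. Set $\theta=\theta^*$, $E=0$ and $C=0$, and set every entry of $\beta$ to $t_0$. In each $B^{l+1}$, set the entries of the first row to $2\varepsilon/\sigma''(t_0)$ and all other entries to zero. Since $E=0$, we have $\xi_\varepsilon\in\mathcal M_{f^*}$.

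When $C=0$, the part of $\Delta$ that is linear in $B$ equals

$$\sum_l(\delta^{l+1})^{\mathsf T}B^{l+1}\big[\sigma(\beta^l+E^lh^{l-1})-\sigma(\beta^l)\big].$$

Taking the terms quadratic in $E$, we find that at $\xi_\varepsilon$,

$$\Delta_2(E)=\varepsilon\sum_l\delta_1^{l+1}\,(h^{l-1})^{\mathsf T}(E^l)^{\mathsf T}E^lh^{l-1}+O(\varepsilon^2|E|^2).$$

By (7), $\lambda_{\theta^*}\cdot\Delta_2(E)=(\varepsilon+O(\varepsilon^2))|E|^2$.

Combine this with (9), (10) and continuity. For every sufficiently small $\varepsilon$, there is a neighborhood $\Omega_\varepsilon$ of $\xi_\varepsilon$ on which (8) holds and

$$\lambda_\theta\cdot\Delta\ge\tfrac12\varepsilon|E|^2,\qquad|\Delta|\le c_3\varepsilon|E|.\tag{11}$$

The constants $c_1$ and $c_3$ do not depend on $\varepsilon$. Fix such an $\varepsilon$ with $c_1c_3^2\varepsilon<\frac12$, and put $\xi^*=\xi_\varepsilon$.

If a point of $\Omega_\varepsilon$ fits $S$, then $\Delta=F_X(\theta^*)-F_X(\theta)$. Inequalities (8) and (11) give

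$$\tfrac12\varepsilon|E|^2\le\lambda_\theta\cdot\Delta\le c_1|\Delta|^2\le c_1c_3^2\varepsilon^2|E|^2.$$

Hence $E=0$. Then $\Delta=0$, and (8) gives $\theta=\theta^*$. So $g=f^*$ on all of $\mathbb R^d$, which is the local recovery guarantee.

*Step 4: gradient flow.* We return to the original weights and biases and use a standard argument. The risk is analytic and vanishes at $\xi^*$. By the Łojasiewicz gradient inequality, there are $c>0$, $\kappa\in(0,1)$ and a ball in $\Omega_\varepsilon$ centered at $\xi^*$ on which $|\nabla R_S|\ge cR_S^\kappa$. While a trajectory stays in this ball with $R_S>0$,

$$-\frac{d}{dt}R_S^{1-\kappa}\ge c(1-\kappa)|\dot\xi|.$$

Its length is therefore at most $R_S(\xi(0))^{1-\kappa}/(c(1-\kappa))$, which tends to zero as $\xi(0)\to\xi^*$. A trajectory starting close enough to $\xi^*$ remains in the ball of half the radius and converges to a critical point. The gradient inequality shows that this point has zero risk. By Step 3, it lies in $\mathcal M_{f^*}$. ∎

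*Proof of (b).* Fix $X$ as in Lemma 1(c), which applies to the narrow DNN by Theorem 2. There are countably many wider DNNs, so it suffices to treat one, $g$, with $M_{\rm wide}$ parameters. By Theorem 2, the set $Z=\{\xi:\operatorname{rank}_g(\xi)<M_{\rm wide}\}$ is null.

By Sard's theorem, a.e. $v\in\mathbb R^n$ is a regular value of $G_X$. Its fiber, if nonempty, is a manifold of dimension $M_{\rm wide}-n\ge1$. Cover the regular points by countably many charts in which $G_X$ is a projection. Fubini's theorem then shows that, for a.e. $v$, the set $Z$ contains no nonempty open piece of this fiber. By the choice of $X$, both properties hold for $v=F_X(\theta^*)$ for a.e. $\theta^*$.

A local recovery guarantee would make $g_\xi$ equal to $f^*$ on a nonempty open piece of that fiber. Differentiating along the fiber would give a relation among the tangent functions at every point of the piece. The piece would then lie in $Z$, a contradiction. ∎

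**Corollary 2 (recovery from random initialization).** Under the hypotheses of Theorem 3(a), initialize any wider DNN from a distribution with everywhere positive density. Then gradient flow recovers $f^*$ exactly with positive probability.

*Proof.* The successful initializations contain a nonempty open set. ∎

## 6 Conclusion

We have determined the analytic activations for which the upper bound (1) is generically exact at every depth and width, and we have obtained recovery guarantees that involve no linearization. Table 1 collects the sample sizes. None of them depends on the widths of the trained network.

| Form of recovery | Activation | Targets | Sample size |
|---|---|---|---|
| LLR (Theorem 2) | admissible | almost all | exactly $M_{\rm narr}$ |
| Global, by least model rank (Theorem 1) | analytic | all | $M_{\rm narr}+1$ suffices |
| Local, with convergent gradient flow (Theorem 3) | strongly admissible | almost all | more than $M_{\rm narr}$, at most $N$ |

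*Table 1: Numbers of generic samples for recovering a function of a narrow DNN with a wider one.*

Three questions remain open. (i) Which targets are exceptional for activations such as GELU? (ii) Where between $M_{\rm narr}+1$ and $N$ does the threshold for local recovery lie? (iii) Can a practical algorithm recover the target with high probability at these sample sizes? Theorem 1 does not supply an efficient algorithm, and we have no quantitative lower bound on the probability in Corollary 2.
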